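\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\DREV}{DREV}
\DeclareMathOperator{\SEQ}{SEQ}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\allowdisplaybreaks

\begin{document}
\title{Tight Profit Guarantees for Selling Without Lotteries\\ under Joint Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers finitely many products, each with its own production cost, to a buyer who takes at most one. Products may be bundles, so the model includes additive, unit-demand, and complementary valuations. When values are correlated, lotteries can earn unboundedly more than any price list. We prove that if the value vector is \emph{jointly regular}, meaning $(-1)$-concave in the sense of Borell, then
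\[
    \OPT \le 2\,\DREV,
\]
where $\OPT$ and $\DREV$ are the optimal profits with and without lotteries. The price list is explicit: it sells every product half as often as pricing at cost would. For log-concave value vectors the factor improves to $e^{1/e}<1.445$. Both factors are tight. More generally, we determine the worst-case factor for $s$-concave values for every $s\le 1$, and it jumps from $2$ to infinity as soon as $s<-1$. For any number of independent, jointly regular unit-demand buyers, we deduce that sequential item pricing earns a third of the optimal profit.
\end{abstract}

\section{Introduction}
When is a list of prices nearly as profitable as the best mechanism? With one product and one buyer, a price is optimal~\cite{myerson}. With two products, the seller can already gain by offering a lottery between them~\cite{thanassoulis}. If the values are correlated, the gain has no finite bound, for a unit-demand buyer~\cite{briest} or for an additive one~\cite{hartnisan}. Any guarantee for deterministic selling therefore needs an assumption on the buyer.

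\paragraph{From independent items to constant factors.}
The usual assumption is independence across items. For an additive buyer, Babaioff, Immorlica, Lucier, and Weinberg~\cite{bilw} showed that either separate selling or grand bundling is within a factor $6$ of optimal. Ma and Simchi-Levi~\cite{ma} obtained $5.2$ and allowed additive production costs. Our starting point is the work of Cai, Gupta, Jiang, Liaw, Mehta, Velegkas, and Wang~\cite{source}, who reached $3.52$ without costs by reducing the optimal revenue to a capped welfare and then solving a one-dimensional extremal problem. Huang~\cite{huang} obtained $2.645$, and a tight factor $2$ for bundling independent regular items. Giannakopoulos and Hahn~\cite{gh} place the general factor in $[2.19,2.5]$. For a unit-demand buyer with independent values, item pricing is within a factor $3$ of optimal~\cite{jinlu}, improving the factor $4$ of~\cite{cms}.

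\paragraph{Correlation, complements, and costs.}
These analyses treat the items one at a time. They do not apply when a common taste drives the values of many goods, when goods are worth more together than apart, or when producing one good changes the cost of another. We ask whether a condition on the \emph{shape} of the joint distribution can replace independence and handle all three features at once.

The condition we use is the one that Caplin and Nalebuff~\cite{cn} imposed to prove the existence of price equilibria. It belongs to Borell's scale of $s$-concave distributions~\cite{borell}, in which smaller $s$ permits heavier tails. The case $s=0$ is log-concavity. We call the case $s=-1$ \emph{joint regularity}, because in one dimension it implies Myerson's regularity. Jointly regular distributions include all Gaussians, uniform distributions on convex bodies, and the multivariate Cauchy distribution. In particular, the expected welfare may be infinite, so it cannot serve as a benchmark.

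\paragraph{Our results.}
Let $\OPT$ be the optimal expected profit of any mechanism, and let $\DREV$ be that of a deterministic price list. The \emph{efficient quantity} of a product is the probability that it is sold when everything is priced at cost.
\begin{quote}
\textbf{Main result (Theorem~\ref{thm:main}).}
\emph{For one buyer with jointly regular values, any finite set of products, and any production costs, there is a price list that sells half the efficient quantity of every product and earns at least half of the optimal profit. Hence}
\[
    \OPT\le 2\,\DREV .
\]
\end{quote}
For $s$-concave values with $-1\le s\le1$, the theorem holds with both halves replaced by
\begin{equation}\label{eq:ts}
    t_s=\Bigl(1-s\,(1+s)^{-1-1/s}\Bigr)^{1/s},
\end{equation}
read as a limit at $s=-1$ and $s=0$. No price list can guarantee more, even for two products with equal costs (Theorem~\ref{thm:tight}). For $s<-1$ no constant guarantee exists (Theorem~\ref{thm:unbounded}). This determines the worst-case gain from lotteries along the whole scale:
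\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccccc}
 & $s<-1$ & $s=-1$ & $s=0$ & $s=1$ & $-1\le s\le 1$\\ \hline
$\sup\,\OPT/\DREV$ & $\infty$ & $2$ & $e^{1/e}$ & $4/3$ & $1/t_s$
\end{tabular}
\end{center}

The theorem controls quantities as well as profit, and this lets it extend to limited supply. Suppose that independent, jointly regular buyers can each receive at most $k$ items, and that costs add across buyers. Then sequential price lists, in any given order of arrival, are a $(k+2)$-approximation to the optimal Bayesian incentive compatible mechanism (Theorem~\ref{thm:many}). For unit-demand buyers this is a $3$-approximation by item prices, and the factor is below $2.445$ for log-concave values.

Our hypothesis is incomparable with item independence. Independent log-concave values satisfy it, but independent regular values need not, and we do not improve the distribution-free constants quoted above. Our list has one price for each product of positive efficient quantity. For a unit-demand buyer it is an item pricing. When the products are bundles, it may be exponentially long in the number of items.

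\subsection{Technical Overview}
As in~\cite{source}, we first reduce $\OPT$ to a one-dimensional quantity and then bound that quantity by the profit of a price list. In their model the grand bundle is efficient for every type, and its value is the natural scalar to study. In ours, different types should receive different products. The distribution of the buyer's maximum surplus describes only what a common markup can earn, and this can be very little. For instance, let product $j\le N$ have value minus cost $4^j(E_j-j\ln4)$, with independent standard exponentials $E_j$. A price list earns $\Omega(N)$, while a common markup earns $O(1)$.

\paragraph{One demand curve for many products.}
We instead scale the vector $q$ of efficient quantities. Let $p(t)$ be the highest vector of margins that sells the quantities $tq$, and put $P(t)=q\cdot p(t)$. The corresponding list earns $tP(t)$, so $P$ acts as the inverse demand curve of a single good. Under joint regularity, $P$ is concave in $1/t$, as it would be for one regular item.

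\paragraph{Competing against the optimal menu.}
To compare $P$ with a menu of lotteries, we let the buyer use that menu as an outside option and recompute the curve. The area under the new curve is the expected surplus that the menu does not pass to the buyer. Now discount all margins in the menu by a fraction $\delta$. The area falls by at least $\delta$ times the menu's profit. On the other hand, mixing each product's customers with the types for whom that product is efficient shows that the area cannot fall quickly. For jointly regular values, the comparison gives
\[
    \OPT\le\int_0^1 2t\,P(t)\,dt\le P(1/2).
\]

\subsection{Further Related Work}
\paragraph{Closest techniques.}
Huang's proof for independent regular items~\cite{huang} is the closest to ours. We borrow from it the idea of studying surplus minus utility, and the device of bounding this difference by adding an offer at a large price. His bound, the expected minimum of two independent bundle values, has the same form as the integral above. He derives it coordinate by coordinate from independence, whereas we derive it from market-clearing prices.

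Caplin and Nalebuff~\cite{cn} applied Borell's inequality to the set of types that choose a given product. The convex duality and the monotonicity behind Lemma~\ref{lem:clearing} are standard in demand inversion~\cite{galichon,berry}. For one product, the guarantee $1/2$ follows from concavity of the revenue curve~\cite{bulowroberts,dry}, and Anderson and Renault~\cite{anderson} bound surplus shares under generalized concavity of demand. Armstrong and Vickers~\cite{av} identify demand systems in which the best deterministic prices reduce all efficient quantities in equal proportion. We show that such a reduction is approximately optimal, even against lotteries, for all jointly regular values.

\paragraph{Other settings.}
Guarantees for correlated values are known for a common base value~\cite{cms}, for Markov random fields of bounded interaction strength~\cite{caioik}, and against the weaker buy-many benchmark~\cite{ctt}. Sequential pricing for unit-demand buyers with independent items was studied in~\cite{chms}. Our passage from one buyer to many uses the ex ante relaxation~\cite{alaei} and online contention resolution~\cite{fsz}. Chawla, Rezvan, Teng, and Tzamos~\cite{crtt} take a similar route for correlated unit-demand values, with a logarithmic guarantee against a buy-many benchmark.

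\section{Preliminaries}
There are $N$ products, and the buyer receives at most one. The buyer's private values form a random vector $v\in\R^N$, and the costs form a known vector $c\in\R^N$. To model several items, take the products to be the feasible nonempty bundles. Both the valuation and the cost may then be arbitrary set functions. We use the following notation.
\begin{itemize}
    \item $X=v-c$ is the vector of net values, $\mu$ is its law, and $X_0=0$ is the net value of receiving nothing. The maximum surplus is $w(X)$, where $w(x)=\max\{0,x_1,\dots,x_N\}$. We write $e_j$ for the $j$th unit vector and set $e_0=0$.
    \item An \emph{option} $(\pi,r)$ consists of delivery probabilities $\pi\in\R_{\ge0}^N$ with $\sum_j\pi_j\le1$ and a \emph{margin} $r$, which is the price minus the expected cost. Its utility to the buyer is $\pi\cdot X-r$. A \emph{menu} is a set of options containing $(0,0)$.
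    \item A \emph{mechanism} is a menu together with a random option $(\Pi,R)$ from it that almost surely maximizes the buyer's utility. Every incentive compatible and individually rational randomized mechanism has this form. Its utility function $u(x)=\sup_{(\pi,r)}(\pi\cdot x-r)$ is finite at some point, hence finite and Lipschitz everywhere. Since $R\ge-u(0)$, its profit $\E[R]$ is well defined. $\OPT$ is the supremum of this profit.
    \item A \emph{price list} offers the options $(e_j,p_j)$ for $j$ in some set of products. $\DREV$ is the supremum of the profit over price lists. The seller breaks ties and may do so at random. Breaking them deterministically toward the largest margin earns at least as much.
\end{itemize}

\paragraph{Concavity of distributions.}
For $a,b>0$ and $0<\lambda<1$, let $M_s(a,b;\lambda)=((1-\lambda)a^s+\lambda b^s)^{1/s}$, with $M_0(a,b;\lambda)=a^{1-\lambda}b^\lambda$. A probability measure $\mu$ is \emph{$s$-concave} if
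\begin{equation}\label{eq:bm}
    \mu(C)\ge M_s\bigl(\mu(C_0),\mu(C_1);\lambda\bigr)
\end{equation}
for all Borel sets $C_0,C_1$ of positive measure and every Borel set $C\supseteq(1-\lambda)C_0+\lambda C_1$. The condition weakens as $s$ decreases, and affine maps preserve it. Thus $X$ is $s$-concave whenever $v$ is, and for an additive buyer it suffices that the vector of item values is $s$-concave.

We use the following part of Borell's theorem~\cite{borell}. A probability density on a convex subset of $\R^d$ defines an $s$-concave measure if it is proportional to
\begin{equation}\label{eq:borell}
\begin{cases}
    g^{1/s-d} \text{ with $g>0$ convex}, & s<0,\\
    e^{-g} \text{ with $g$ convex}, & s=0,\\
    g^{1/s-d} \text{ with $g>0$ concave}, & 0<s\le 1/d.
\end{cases}
\end{equation}

An $s$-concave real random variable is either constant or atomless. Indeed, suppose it has an atom at $a$, and a compact set $B\not\ni a$ has positive probability. By~\eqref{eq:bm}, the probabilities of the sets $a+\lambda(B-a)$ are bounded away from zero. Infinitely many of these sets are pairwise disjoint, which is impossible.

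\paragraph{The constants.}
Fix $s\in[-1,1]$. For $z>-1$ and $0<t\le1$, define
\[
    \tau(z)=(1-sz)_+^{1/s},\qquad \zeta(t)=\frac{1-t^s}{s},
\]
with $\tau(z)=e^{-z}$ and $\zeta(t)=\ln(1/t)$ when $s=0$. Then $\tau(\zeta(t))=t$, and for $t,t'\in(0,1]$,
\begin{equation}\label{eq:mean}
    M_s(t,t';\lambda)=\tau\bigl((1-\lambda)\zeta(t)+\lambda\zeta(t')\bigr).
\end{equation}
Wherever $\tau>0$, we have $\tau'=-\tau^{1-s}$ and therefore
\begin{equation}\label{eq:derivative}
    \frac{d}{dz}\bigl(z\tau(z)\bigr)=\tau(z)^{1-s}\bigl(1-(1+s)z\bigr).
\end{equation}
It follows that $\sigma_s\coloneqq\sup_{z\ge0}z\tau(z)$ equals $(1+s)^{-1-1/s}$, with $\sigma_{-1}=1$ and $\sigma_0=1/e$. The constant in~\eqref{eq:ts} is $t_s=\tau(\sigma_s)\in(0,1)$.

\section{Proof Overview}
The proof of the main theorem has four steps. Let $q$ be the vector of efficient quantities.
\begin{enumerate}
    \item \textbf{Clearing Prices (Lemma~\ref{lem:clearing}):} For an outside option $u$ and $0<t<1$, there is a highest vector of margins $p_u(t)$ that sells the quantities $tq$. We set $P_u(t)=q\cdot p_u(t)$ and drop the subscript when $u=0$.
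    \item \textbf{Area Identity (Lemmas~\ref{lem:cap} and~\ref{lem:area}):} After capping the margins of a mechanism, its utility function $u$ satisfies
    \[
        \E[w(X)-u(X)]=\int_0^1P_u(t)\,dt.
    \]
    \item \textbf{Discounting the Menu (Lemmas~\ref{lem:discount} and~\ref{lem:reduction}):} Applying the identity to the menu and to a discounted copy, and comparing the two through~\eqref{eq:bm}, gives $\OPT\le\E[P(T)]$. Here $T\in(0,1)$ is a random variable whose law depends only on $s$.
    \item \textbf{Concavity of the Curve (Section~\ref{sec:concavity}):} The function $P$ is concave in $\zeta(t)$, and $\E[\zeta(T)]=\sigma_s$. Jensen's inequality gives $\OPT\le P(t_s)$, while the list $p(t_s)$ earns $t_sP(t_s)$.
\end{enumerate}

\section{Reducing $\OPT$ to a Single Demand Curve}\label{sec:reduction}
We begin with a fact that holds for every distribution. Fix a nonempty set $A$ of products and a measurable function $u:\R^N\to[0,\infty)$. Given margins $p\in\R^A$, the buyer can take $j\in A$ for utility $X_j-p_j$, or take alternative $0$ for utility $u(X)$. A \emph{choice} is a random alternative that almost surely maximizes this utility. We say that $p$ \emph{covers} $a\in\R^A$ against $u$ if some choice selects each $j\in A$ with probability at least $a_j$. It \emph{clears} $a$ if some choice does so with probability exactly $a_j$. When $u$ is not mentioned, it is zero.

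\begin{lemma}[Highest clearing vector]\label{lem:clearing}
Let $g(p,x)=\max\{u(x),\max_{j\in A}(x_j-p_j)\}$ and $G(p)=\E[g(p,X)-g(0,X)]$.
\begin{enumerate}
    \item[(i)] A vector $p$ clears $a$ against $u$ if and only if it minimizes $G(p)+a\cdot p$.
    \item[(ii)] If all $a_j>0$ and $\sum_ja_j<1$, then some vector clears $a$ against $u$ and is coordinatewise at least as large as every vector that covers $a$ against $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
The integrand defining $G$ is bounded by $\|p\|_\infty$, so $G$ is finite and convex. The vectors cleared by $p$ form the polytope
\[
    Q(p)=\sum_{\emptyset\ne B\subseteq A\cup\{0\}}\Pr(\text{the set of best alternatives is }B)\,\operatorname{conv}\{e_j:j\in B\}.
\]
By bounded convergence, the derivative of $G$ at $p$ in direction $-d$ is $\max_{b\in Q(p)}b\cdot d$. Hence $p$ is a minimizer exactly when this maximum is at least $a\cdot d$ for all $d$, that is, when $a\in Q(p)$. This proves~(i).

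For~(ii), put $a_0=1-\sum_{j\in A}a_j>0$ and $d_0=0$. For every nonzero $d\in\R^A$, bounded convergence gives
\[
    \lim_{\lambda\to\infty}\frac{G(\lambda d)+\lambda\,a\cdot d}{\lambda}
    =\sum_{j\in A\cup\{0\}}a_j\Bigl(d_j-\min_{k\in A\cup\{0\}}d_k\Bigr)>0 .
\]
A finite convex function that tends to infinity along every ray from the origin attains its minimum. So some vector clears $a$.

Next, suppose that $p$ clears $b$ and $p'$ covers $b'$, where $b'_j>b_j$ for all $j$. We claim that $p'\le p$. Otherwise $B=\{j:p'_j>p_j\}$ is nonempty. A type that chooses some $j\in B$ at $p'$ strictly prefers $j$, at $p$, to every alternative outside $B$. Thus $\sum_{j\in B}b_j\ge\sum_{j\in B}b'_j$, a contradiction.

Finally, let $p^m$ clear $(1-1/m)a$ for $m\ge2$. By the claim, this sequence is non-increasing and bounded below by every vector that covers $a$. At least one such vector exists, so the sequence converges. By~(i) and continuity, its limit clears $a$.
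\end{proof}

For the rest of this section and the next, $X$ is $s$-concave with $-1\le s\le1$. An \emph{efficient rule} is a random index $J\in\{0,\dots,N\}$ with $X_J=w(X)$. Fix one, and let
\[
    A=\{j\ge1:\Pr(J=j)>0\},\qquad q=(\Pr(J=j))_{j\in A}.
\]
Almost surely $w(X)=\max\{0,\max_{j\in A}X_j\}$. We assume for now that
\begin{equation}\label{eq:distinct}
    A\ne\emptyset,\quad\text{and $X_j-X_k$ is not almost surely constant for any distinct $j,k\in A$.}
\end{equation}
Section~\ref{sec:main} removes this assumption. Under it the differences $X_j-X_k$ are atomless, so the sets
\[
    C_j(p,u)=\{x\in\R^N: x_j-p_j\ge u(x)\text{ and }x_j-p_j\ge x_k-p_k\text{ for all }k\in A\},\qquad j\in A,
\]
overlap only in null sets. Consequently,
\begin{equation}\label{eq:cover}
    p\text{ covers }a\text{ against }u\iff \mu(C_j(p,u))\ge a_j\text{ for all }j\in A.
\end{equation}

For $0\le u\le w$ and $0<t<1$, let $p_u(t)$ be the highest vector that clears $tq$ against $u$, and let $P_u(t)=q\cdot p_u(t)$. For $u=0$ we write $p(t)$ and $P(t)$. The rule $J$ shows that the zero vector clears $q$ against $u$. Also $C_j(p,u)\subseteq C_j(p,0)$. Lemma~\ref{lem:clearing}(ii) therefore implies that $p_u(t)$ is non-increasing in $t$ and that
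\begin{equation}\label{eq:order}
    0\le p_u(t)\le p(t).
\end{equation}

Call a menu \emph{capped at $L>0$} if all its margins lie in $[0,L]$ and it contains $(e_j,L)$ for $j=1,\dots,N$. Its utility function satisfies $\max\{0,w-L\}\le u\le w$, so $w-u$ is bounded even if $\E[w(X)]$ is infinite. The next lemma adapts the truncation in~\cite{huang}.

\begin{lemma}\label{lem:cap}
$\OPT$ is the supremum of the profit over mechanisms with capped menus.
\end{lemma}
\begin{proof}
Given a mechanism with choice $(\Pi,R)$, delete the options with margins outside $[0,L]$, take the closure of the rest, and add the options $(e_j,L)$. The new menu is compact, so a best option can be selected measurably. Keep the original choice whenever it is still available and optimal.

We claim that the new margin is at least $\min\{R,L\}$. This is clear if $R<0$. If $0\le R\le L$, only an added option can beat the original choice. If $R>L$, then $0\le\Pi\cdot X-R<w(X)-L$, so an added option beats all the old ones. Letting $L\to\infty$ and using monotone convergence proves the lemma.
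\end{proof}

\begin{lemma}[Area identity]\label{lem:area}
If $u$ is the utility function of a capped menu, then $\E[w(X)-u(X)]=\int_0^1P_u(t)\,dt$.
\end{lemma}
\begin{proof}
With $g$ as in Lemma~\ref{lem:clearing}, let $H(p)=\E[g(p,X)-u(X)]\ge0$. Since $g(0,X)=w(X)$ almost surely, $H$ differs from $G$ by the finite constant $H(0)=\E[w(X)-u(X)]$. For $0\le t\le1$, define
\[
    V(t)=\inf_{p\in\R^A}\bigl(H(p)+t\,q\cdot p\bigr).
\]
If the cap is $L$, then $H(L,\dots,L)=0$, so $V(0)=0$. The zero vector clears $q$ against $u$, so Lemma~\ref{lem:clearing}(i) gives $V(1)=H(0)$. As an infimum of affine functions, $V$ is concave and upper semicontinuous. It is therefore finite and continuous on $[0,1]$. For $0<t<1$ the infimum is attained at $p_u(t)$, so $P_u(t)$ is a supergradient of $V$ at $t$. Integrating gives $V(1)-V(0)=\int_0^1P_u(t)\,dt$.
\end{proof}

We now discount the menu. For $0<\delta<1$, let $u_\delta(x)=\sup_{(\pi,r)}(\pi\cdot x-(1-\delta)r)$, with the supremum over the same capped menu. This is again the utility function of a capped menu. Let $m_\delta(t)=M_s(t,1;\delta)$ for $0<t\le1$, and let $m_\delta(0)=0$.

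\begin{lemma}[Discounting]\label{lem:discount}
For $0<t<1$, we have $p_{u_\delta}(m_\delta(t))\ge(1-\delta)\,p_u(t)$.
\end{lemma}
\begin{proof}
Write $p=p_u(t)$ and fix $j\in A$. The set $C_j(p,u)$ has measure at least $tq_j$, and the set $B_j=\{y:y_j=w(y)\}$ has measure at least $q_j$. Take $x\in C_j(p,u)$ and $y\in B_j$, and let $z=(1-\delta)x+\delta y$. For every $k\in A$,
\[
    z_k-(1-\delta)p_k=(1-\delta)(x_k-p_k)+\delta y_k\le(1-\delta)(x_j-p_j)+\delta y_j=z_j-(1-\delta)p_j .
\]
For every option $(\pi,r)$ of the menu, we have $\pi\cdot x-r\le x_j-p_j$ and $\pi\cdot y\le w(y)=y_j$. Hence
\[
    \pi\cdot z-(1-\delta)r=(1-\delta)(\pi\cdot x-r)+\delta\,\pi\cdot y\le z_j-(1-\delta)p_j .
\]
These two inequalities say that $z\in C_j((1-\delta)p,u_\delta)$. By~\eqref{eq:bm}, this set has measure at least $M_s(tq_j,q_j;\delta)=m_\delta(t)q_j$. So $(1-\delta)p$ covers $m_\delta(t)q$ against $u_\delta$ by~\eqref{eq:cover}, and Lemma~\ref{lem:clearing}(ii) applies.
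\end{proof}

Define $\psi(0)=0$ and
\[
    \psi(t)=t^{1-s}\bigl(1-(1+s)\zeta(t)\bigr)_+\qquad(0<t\le1).
\]
Because $-1\le s\le1$, both factors are nonnegative and non-decreasing. Moreover, $\psi$ is continuous on $[0,1]$ and $\psi(1)=1$. So $\psi$ is the distribution function of a random variable $T\in(0,1)$. For $s=-1$ it is $\psi(t)=t^2$.

\begin{lemma}\label{lem:reduction}
$\OPT\le\E[P(T)]$.
\end{lemma}
\begin{proof}
Take a mechanism with a capped menu, utility function $u$, and choice $(\Pi,R)$. For $y\ge0$, let $F_u(y)$ be the length of the interval $\{t\in(0,1):P_u(t)>y\}$, and define $F_{u_\delta}$ and $F_0$ in the same way. By Lemma~\ref{lem:area},
\[
    \int_0^\infty F_u(y)\,dy=\E[w(X)-u(X)]<\infty .
\]

If $0<t<F_u(y)$, then $P_u(t)>y$, and Lemma~\ref{lem:discount} gives $P_{u_\delta}(m_\delta(t))>(1-\delta)y$. Letting $t$ increase to $F_u(y)$, we obtain $F_{u_\delta}((1-\delta)y)\ge m_\delta(F_u(y))$. This also holds when $F_u(y)=0$. Applying Lemma~\ref{lem:area} to $u_\delta$ yields
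\[
    \E[w(X)-u_\delta(X)]\ge(1-\delta)\int_0^\infty m_\delta(F_u(y))\,dy .
\]

After the discount the buyer can keep the same option, so $u_\delta(X)\ge u(X)+\delta R$. Subtracting the last two displays and dividing by $\delta$ gives
\[
    \E[R]\le\int_0^\infty F_u(y)\,dy-(1-\delta)\int_0^\infty\frac{m_\delta(F_u(y))-F_u(y)}{\delta}\,dy .
\]
For $t>0$, equation~\eqref{eq:mean} gives $m_\delta(t)=\tau((1-\delta)\zeta(t))$. So $(m_\delta(t)-t)/\delta$ is nonnegative and tends to $t^{1-s}\zeta(t)$ as $\delta\to0$. Since $t^s=1-s\zeta(t)$,
\[
    t-t^{1-s}\zeta(t)=t^{1-s}\bigl(1-(1+s)\zeta(t)\bigr)\le\psi(t).
\]
Both integrands vanish where $F_u(y)=0$. By Fatou's lemma, and then by~\eqref{eq:order} and the monotonicity of $\psi$,
\[
    \E[R]\le\int_0^\infty\psi(F_u(y))\,dy\le\int_0^\infty\psi(F_0(y))\,dy=\int_0^\infty\Pr(P(T)>y)\,dy=\E[P(T)].
\]
The right side does not depend on the mechanism, so Lemma~\ref{lem:cap} finishes the proof.
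\end{proof}

\section{Bounding the Demand Curve via Concavity}\label{sec:concavity}
We now replace the random quantity $T$ by a single number.

\begin{lemma}\label{lem:concave}
The function $z\mapsto P(\tau(z))$ is concave on the open interval $\zeta((0,1))$.
\end{lemma}
\begin{proof}
Fix $t,t',\lambda\in(0,1)$ and let $\bar p=(1-\lambda)p(t)+\lambda p(t')$. The inequalities that define $C_j(p,0)$ are jointly linear in $x$ and $p$. Therefore
\[
    C_j(\bar p,0)\supseteq(1-\lambda)\,C_j(p(t),0)+\lambda\,C_j(p(t'),0).
\]
By~\eqref{eq:bm} and~\eqref{eq:cover}, $\bar p$ covers $M_s(t,t';\lambda)\,q$. Lemma~\ref{lem:clearing}(ii) gives $p(M_s(t,t';\lambda))\ge\bar p$. Take the inner product with $q$ and use~\eqref{eq:mean}.
\end{proof}

\begin{lemma}\label{lem:jensen}
$\E[P(T)]\le P(t_s)$.
\end{lemma}
\begin{proof}
For $z>0$, we have $\Pr(\zeta(T)>z)=\psi(\tau(z))$. By~\eqref{eq:derivative}, this is almost everywhere the positive part of the derivative of $z\tau(z)$. That function starts at zero and never increases once it has stopped increasing. Hence
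\[
    \E[\zeta(T)]=\int_0^\infty\psi(\tau(z))\,dz=\sup_{z\ge0}z\tau(z)=\sigma_s .
\]
Lemma~\ref{lem:concave} and Jensen's inequality give $\E[P(T)]=\E[P(\tau(\zeta(T)))]\le P(\tau(\sigma_s))=P(t_s)$.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
Let one buyer have an $s$-concave value vector, where $-1\le s\le1$, and let the costs be arbitrary. Let $q$ be the quantities of any efficient rule. There is a price list with margins $p\ge0$ that sells each product $j$ with probability $t_sq_j$ and satisfies $q\cdot p\ge\OPT$. Its profit is at least $t_s\OPT$. In particular,
\[
    \OPT\le2\,\DREV\ \text{ for jointly regular values},\qquad
    \OPT\le e^{1/e}\,\DREV\ \text{ for log-concave values}.
\]
\end{theorem}
\begin{proof}
Under~\eqref{eq:distinct}, take $p=p(t_s)$. Lemmas~\ref{lem:reduction} and~\ref{lem:jensen} give $\OPT\le P(t_s)=q\cdot p$, and the list earns $t_s\,q\cdot p$.

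If $A=\emptyset$, then $w(X)=0$ almost surely. Every mechanism has $R\le\Pi\cdot X\le0$, so $\OPT=0$ and the empty list suffices. If $X_j-X_k$ is constant for some $j,k\in A$, the constant is zero, because each of the two products is efficient with positive probability. Modify $J$ to use one representative from each class of almost surely equal net values. Then~\eqref{eq:distinct} holds. Give all members of a class the margin obtained for its representative, and divide its customers in proportion to the original $q_j$.
\end{proof}

Under~\eqref{eq:distinct}, the list $p(t_s)$ maximizes $q\cdot p$ over the vectors that cover $t_sq$. The argument of Lemma~\ref{lem:concave} shows that these vectors form a convex set. The prices thus solve a convex program whose description makes no reference to the optimal mechanism.

\section{Tightness and the Threshold at Regularity}

\subsection{Matching Examples with Two Products}
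We use a Hotelling line with a fair lottery between the two products, the kind of offer studied in~\cite{balestrieri}.

\begin{theorem}\label{thm:tight}
For every $s\in[-1,1]$, the supremum of $\OPT/\DREV$ over $s$-concave instances is $1/t_s$. This remains true for two products with equal costs and bounded nonnegative values.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. Let $Z$ be symmetric with $\Pr(|Z|>z)=\tau(z)$ for $z\ge0$. Its density on its support is $\frac12\tau(|z|)^{1-s}$, so it is $s$-concave by~\eqref{eq:borell}. Put
\[
    a=1-(1+s)\sigma_s\in[0,1],\qquad X=(a+Z,\;a-Z).
\]

\paragraph{Lotteries.}
Offer the fair lottery at margin $a$ and each product at margin $a+z$, where $z>0$. Types with $|Z|>z$ buy a product, and the others take the lottery. The profit is $a+z\tau(z)$, so $\OPT\ge a+\sigma_s$.

\paragraph{Price lists.}
We have $2\Pr(Z\ge z)\le\tau(z)$ for all $z>-1$. For $z\ge0$ this is an equality. For $z<0$ it reads $2-\tau(-z)\le\tau(z)$, which holds because $\tau$ is convex and $\tau(0)=1$. A product offered at a positive margin $a+z$ therefore earns at most $\frac12(a+z)\tau(z)$. Where $\tau>0$, the derivative of $(a+z)\tau(z)$ is $\tau(z)^{1-s}(1+s)(\sigma_s-z)$, so this function is maximized at $z=\sigma_s$. Summing over both products gives $\DREV\le(a+\sigma_s)\,t_s$.

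\paragraph{Bounded nonnegative values.}
Condition on $|Z|\le H$, which preserves the form~\eqref{eq:borell}, and set both costs to $H$. Then $v=X+c$ is bounded and nonnegative. The upper bound on $\DREV$ grows by at most the factor $1/\Pr(|Z|\le H)$, and the profit of each fixed menu above converges as $H\to\infty$.
\end{proof}

\subsection{No Constant Factor below Regularity}
The known unbounded gaps~\cite{briest,hartnisan} place types at widely separated scales, with a different direction at each scale. We show that any slack below $s=-1$ allows such a pattern inside an $s$-concave distribution.

\begin{theorem}\label{thm:unbounded}
Fix $s<-1$. For every $N\ge2$, there is an $s$-concave distribution of bounded nonnegative values for $N$ products such that, with zero costs, $\OPT/\DREV=\Omega(N)$. The implied constant depends only on $s$.
\end{theorem}
\begin{proof}
Let $\alpha=-1/s\in(0,1)$. Number the unordered pairs of products $1,\dots,K$, where $K=\binom N2$. Set
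\[
    M=100,\quad \varepsilon=M^{-K},\quad \Lambda=(M/\varepsilon)^{1/(1-\alpha)},\quad
    \gamma_k=\Lambda^k,\quad L_k=(\Lambda/M)^k\qquad(0\le k\le K).
\]
These numbers satisfy
\begin{equation}\label{eq:scales}
    \Lambda\ge M/\varepsilon,\qquad \varepsilon^k\gamma_k^{-\alpha}=1/L_k,\qquad L_k/L_{k-1}=\Lambda^\alpha/\varepsilon\ge M .
\end{equation}

\paragraph{The distribution.}
Let $\beta_k(\gamma)=\min\{1,\varepsilon+\gamma_k/\gamma\}$. Draw $(\gamma,y_1,\dots,y_K)$ with density proportional to $\gamma^{-(K+1+\alpha)}$ on the set
\[
    1\le\gamma\le\gamma_K,\qquad 0\le y_k\le M^{-k}\gamma\beta_k(\gamma)\quad(1\le k\le K).
\]
This set is convex, since $\gamma\beta_k(\gamma)=\min\{\gamma,\varepsilon\gamma+\gamma_k\}$ is concave. The law is $s$-concave by~\eqref{eq:borell}. Let $v_j$ be the sum of $y_k$ over the pairs $k$ that contain product $j$. As a linear image, $v$ is $s$-concave.

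Given $\gamma$, the $y_k$ are independent and uniform on their intervals. The density of $\gamma$ is
\[
    f(\gamma)=\eta\,\varepsilon\,\gamma^{-1-\alpha}\prod_{l=1}^K\beta_l(\gamma)
\]
for a normalizing constant $\eta>0$. Suppose $\gamma\le\gamma_k$. Then $y_l\le M^{-l}\gamma_k$ for $l\ge k$, and $y_l\le2\varepsilon M^{-l}\gamma_k$ for $l<k$. Since $\varepsilon\le M^{-k}$, we obtain
\begin{equation}\label{eq:dominant}
    y_k\le L_k\quad\text{and}\quad\sum_{l\ne k}y_l\le 6L_k/M\qquad\text{whenever }\gamma\le\gamma_k .
\end{equation}

\paragraph{Lotteries.}
For each $k$, offer the uniform lottery on pair $k$ at price $L_k/16$. Let $\mathcal E_k$ be the event that $\gamma_k/2\le\gamma\le\gamma_k$ and $y_k\ge L_k/4$. On this range of $\gamma$, we have $\beta_l=1$ for $l\ge k$ and $\beta_l\ge\varepsilon$ for $l<k$. So $f(\gamma)\ge\eta/(L_k\gamma_k)$, and $y_k\ge L_k/4$ has conditional probability at least $1/2$. Thus $\Pr(\mathcal E_k)\ge\eta/(4L_k)$.

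On $\mathcal E_k$, lottery $k$ gives utility at least $y_k-L_k/16$. Distinct pairs share at most one product, so by~\eqref{eq:dominant} every other option gives at most $y_k/2+6L_k/M$. This is strictly smaller, because $1/8>1/16+6/100$. The events $\mathcal E_k$ are disjoint, and hence $\OPT\ge K\eta/64$.

\paragraph{Price lists.}
Let $S=\sum_ky_k$. Since $v_j\le S$ for all $j$, we have $\DREV\le N\sup_{p>0}p\Pr(S\ge p)$. It remains to show that this supremum is $O(\eta)$, with a constant depending only on $\alpha$.

Fix $k\ge1$ and $\gamma\in I_k=(\gamma_{k-1},\gamma_k]$. For $l\le k-2$ we have $\beta_l(\gamma)\le\varepsilon(1+\Lambda^{l-k+1}/\varepsilon)$, and the product of the terms in parentheses is at most $e^{2/M}\le2$. Together with~\eqref{eq:scales}, this gives
\[
    f(\gamma)\le2\eta\,\varepsilon^{k-1}\gamma^{-1-\alpha}\Bigl(\varepsilon+\frac{\gamma_{k-1}}{\gamma}\Bigr)
    =\frac{2\eta}{\gamma}\left[\frac{(\gamma_k/\gamma)^\alpha}{L_k}+\frac{(\gamma_{k-1}/\gamma)^{1+\alpha}}{L_{k-1}}\right].
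\]
For $k=1$ the same bound is immediate. Integrating yields $\Pr(\gamma\in I_k)\le4\eta/(\alpha L_{k-1})$. Summing the upper limits of the $y_l$ shows that $S\le3L_k\gamma/\gamma_k+2L_{k-1}$ when $\gamma\in I_k$. Multiplying this by the bound on $f$, we get
\begin{align*}
    \E[S\,\mathbf 1\{\gamma\in I_k\}]
    &\le2\eta\int_{I_k}\left[3\Bigl(\frac{\gamma}{\gamma_k}\Bigr)^{1-\alpha}
    +\Bigl(\frac3M+2\varepsilon\Bigr)\Bigl(\frac{\gamma_{k-1}}{\gamma}\Bigr)^{\alpha}
    +2\Bigl(\frac{\gamma_{k-1}}{\gamma}\Bigr)^{1+\alpha}\right]\frac{d\gamma}{\gamma}\\
    &\le2\eta\Bigl(\frac3{1-\alpha}+\frac1\alpha+2\Bigr).
\end{align*}

By~\eqref{eq:dominant}, $S\le2L_k$ whenever $\gamma\le\gamma_k$. In particular, prices above $2L_K$ earn nothing. For any other $p$, let $k\ge1$ be the least index with $p\le2L_k$. Then $S\ge p$ almost surely implies $\gamma>\gamma_{k-1}$, so
\[
    p\Pr(S\ge p)\le\E[S\,\mathbf 1\{\gamma\in I_k\}]+2L_k\sum_{l>k}\frac{4\eta}{\alpha L_{l-1}}=O(\eta).
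\]
Therefore $\OPT/\DREV=\Omega(K/N)=\Omega(N)$.
\end{proof}

\section{Many Buyers}
Since Theorem~\ref{thm:main} allows arbitrary costs, we can choose artificial costs that make the quantities of a given mechanism efficient. This turns the theorem into a procedure for removing lotteries.

\begin{corollary}\label{cor:rounding}
Let $X$ be $s$-concave with $-1\le s\le1$. Consider a mechanism $(\Pi,R)$ whose quantities $q=\E[\Pi]$ satisfy $\sum_jq_j<1$. There are margins $p$, on the products with $q_j>0$, that clear $t_sq$ and satisfy $q\cdot p\ge\E[R]$.
\end{corollary}
\begin{proof}
Discard the products with $q_j=0$ and the options that use them, which are almost never chosen. If no product remains, then $R\le0$ and there is nothing to prove. Otherwise, Lemma~\ref{lem:clearing} gives a vector $b$ that clears $q$. The associated choice is an efficient rule, with quantities $q$, for the $s$-concave net values $X-b$. Replacing each option $(\pi,r)$ by $(\pi,r-\pi\cdot b)$ gives a mechanism for $X-b$ with profit $\E[R]-q\cdot b$. By Theorem~\ref{thm:main}, some $p'$ clears $t_sq$ for $X-b$ and satisfies $q\cdot p'\ge\E[R]-q\cdot b$. Take $p=p'+b$.
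\end{proof}

Now let there be finitely many buyers and items, with $B_\ell\ge1$ copies of item $\ell$. Buyer $i$ may receive one bundle from a family of nonempty sets of at most $k$ items, and supplying $S$ to $i$ costs $c_i(S)$. Costs add across buyers. The value vectors $(v_i(S))_S$ are independent across buyers. Here $\OPT$ denotes the optimal profit over Bayesian incentive compatible, interim individually rational mechanisms.

A \emph{sequential pricing} visits the buyers in a given order and offers each a price list for bundles still in stock. The list may depend on the buyer's identity and on the remaining stock. Such a mechanism is dominant-strategy incentive compatible and ex post individually rational. Let $\SEQ$ be the supremum of its profit.

\begin{theorem}\label{thm:many}
In this model, suppose that every buyer's value vector is $s$-concave, where $-1\le s\le1$. Then, for every given order of the buyers,
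\[
    \OPT\le(k+1/t_s)\,\SEQ .
\]
\end{theorem}
\begin{proof}
Take any Bayesian incentive compatible, interim individually rational mechanism. By cancelling it with an arbitrarily small probability, we may assume that each buyer is served with probability less than one. Let $q_{iS}$ be the probability that $i$ receives $S$. Feasibility gives $\sum_i\sum_{S\ni\ell}q_{iS}\le B_\ell$.

By independence, each buyer's interim allocation and payment form a single-buyer mechanism. Corollary~\ref{cor:rounding} provides margins $p_i$ that clear $t_sq_i$, and the profit of the original mechanism is at most $\sum_iq_i\cdot p_i$. Call $S$ \emph{good} for $i$ if $q_{iS}>0$ and $p_{iS}>0$.

Let $\rho=1/(k+1/t_s)$. We construct the lists inductively so that buyer $i$ buys each good $S$ with probability exactly $\rho q_{iS}$, at a margin of at least $p_{iS}$, and buys nothing else. When $i$ arrives, the expected number of copies of $\ell$ already sold is at most $\rho B_\ell$. By Markov's inequality, $\ell$ is sold out with probability at most $\rho$. So each bundle $S$ is in stock with probability
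\[
    h_{iS}\ge1-k\rho=\rho/t_s .
\]

Given the remaining stock, let $A$ be the set of good bundles in stock. If $A$ is empty, offer nothing. Otherwise set $a_S=\rho q_{iS}/h_{iS}\le t_sq_{iS}$ for $S\in A$. Withdrawing other bundles does not make any customer of $S$ leave, so the restriction of $p_i$ to $A$ covers $a$. By Lemma~\ref{lem:clearing}(ii), some list on $A$ clears $a$ with margins at least $p_{iS}$. Offer this list. The stock is independent of $v_i$, so $i$ buys $S$ with probability $h_{iS}a_S=\rho q_{iS}$, as required.

The total profit is at least $\rho\sum_i\sum_{S\text{ good}}q_{iS}p_{iS}\ge\rho\sum_iq_i\cdot p_i$. Taking the supremum over mechanisms proves the theorem.
\end{proof}

\end{document}
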